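\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Closed-form solution of minimax location problems in arbitrary dimension by elimination of branching from real-number algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\den}{den}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}{\mathbin{\|}}

\begin{document}

\maketitle

\begin{abstract}
We ask which optimization problems have a compact direct solution, understood as a short fixed sequence of continuous operations with no branching. We show that discontinuity and arithmetic complexity are the only obstacles. Let $f$ be continuous on a closed set $D\subset\R^{N}$, and let a program of length $T$, with arithmetic operations, square roots and sign tests but no irrational constants, decide $D$ and evaluate $f$. Then $f$ is evaluated exactly by $O(N^{3}T)$ additions, subtractions, multiplications, square roots and parallel sums $st/(|s|+|t|)$. If the program takes no roots, then $D$ is the zero set of a function built by $O(N^{2}T)$ operations $\max,+,-,\times$, and $f$ is a sum of $N+1$ continuous quotients of such functions, with $0/0$ read as $0$. We apply these results to weighted minimax location with rectilinear or Chebyshev distance in arbitrary dimension, under linear constraints with a fixed rational matrix. We obtain expressions of polynomial length for the consistency condition, the minimum and all optimal sites, valid for all positive weights and all real values of the other data. Length counts exact operations on real numbers, with reuse of intermediate results.
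\\

\textbf{Key-Words:} closed-form solution, single-facility location problem, Chebyshev and rectilinear distances, tropical algebra, real-number computation, \L ojasiewicz inequality
\\

\textbf{MSC (2020):} 68Q09, 14P10, 90B85, 90C24, 90C47
\end{abstract}

\section{Introduction}

Minimax location is a classical topic of operations research, in which a new facility is placed so as to serve the worst-served client as well as possible. With polyhedral distances the problem is a linear program, and each instance can be solved numerically. A long line of research, from geometric constructions \cite{Elzinga} to methods of tropical algebra \cite{CG,Krivulin15,Krivulin18}, aims instead at a direct solution: one explicit expression that is valid for all values of the data.

Let $\mathrm{d}$ be the Chebyshev distance $\mathrm{d}_{\infty}(\bm{x},\bm{p})=\max_{i}|x_{i}-p_{i}|$ or the rectilinear distance $\mathrm{d}_{1}(\bm{x},\bm{p})=\sum_{i}|x_{i}-p_{i}|$ in $\R^{n}$. For points $\bm{p}_{j}=(p_{ij})$, weights $w_{j}>0$, addends $h_{j}$, bounds $d_{j}$, a matrix $\bm{A}$ and a vector $\bm{b}$, the problem reads
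\begin{equation}
\begin{aligned}
&\text{min}&&\max_{1\leq j\leq m}(w_{j}\mathrm{d}(\bm{x},\bm{p}_{j})+h_{j});\\
&\text{s.~t.}&&\mathrm{d}(\bm{x},\bm{p}_{j})\leq d_{j},\quad j=1,\ldots,m;\\
&&&\bm{A}\bm{x}\leq\bm{b}.
\end{aligned}
\label{P-main}
\end{equation}

Krivulin \cite{Krivulin18} solves the Chebyshev problem directly when the linear constraints are bounds on the coordinates and inequalities $b_{ik}+c_{k}x_{k}\leq c_{i}x_{i}$. His solution has three parts: a consistency condition, a formula for the minimum, and a parametric description of all optimal sites. Without constraints, the minimum is
\begin{equation}
\theta=\max_{1\leq j,l\leq m}\frac{w_{j}w_{l}}{w_{j}+w_{l}}\left(\frac{h_{j}}{w_{j}}+\frac{h_{l}}{w_{l}}+\mathrm{d}_{\infty}(\bm{p}_{j},\bm{p}_{l})\right).
\label{E-Krivulin}
\end{equation}
He also treats the rectilinear problem in the plane, and asks for algebraic solutions of the rectilinear problem in arbitrary dimension and of both problems under other constraints.

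Behind this request lies a general question: what separates problems that have a compact direct solution from problems that merely have a fast algorithm? An algorithm compares numbers and branches on the outcome. An expression such as \eqref{E-Krivulin} applies the same operations to all data, and every intermediate quantity in it is continuous. The last property is the essential one. If discontinuous steps are allowed, then any test can be written as the quotient $|t|/t$, and the question becomes trivial. We therefore ask whether a continuous function with a fast algorithm can always be computed fast by continuous steps alone.

For piecewise linear functions and the operations $\max$, $+$ and multiplication by constants, this question was raised by Hertrich and Sering \cite{HS}. Kolman, Kore\v{c}ek and Tiwary \cite{KKT} recently proved that the support function of an integral polytope has a $(\max,+,-)$ circuit of polynomial size whenever it can be evaluated in polynomial time. They describe concurrent results by Barez and by Black, Hertrich, Kober, Loho and Stargalla. For rational polytopes, their circuit needs one gate that solves a linear program. These results rely on fixed linear pieces with coefficients of bounded bit length. They do not apply to \eqref{P-main} with variable weights, where the minimum is piecewise rational, as \eqref{E-Krivulin} already shows.

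For nonlinear data, representations by maxima and minima are studied in real algebraic geometry. The finiteness theorem \cite[Theorem~2.7.2]{BCR} implies that every closed semialgebraic set is the zero set of a function obtained from polynomials by $\max$ and $\min$. Representations of functions are the subject of the Pierce--Birkhoff problem (see, e.g., \cite{Delzell}). We know of no earlier result that bounds the length of such representations by a polynomial in the running time of an algorithm.

In this paper, we eliminate branching, with polynomial overhead, from every real-number algorithm without irrational constants that decides a closed set and evaluates a continuous function on it (Theorems~\ref{T-quotients} and~\ref{T-closed}). No linearity, convexity or bound on the precision of the data is assumed. Besides the ring operations, it is enough to use the square root and the parallel sum, which is the operation applied to the weights in \eqref{E-Krivulin}. Neither of the two can be omitted. Since we use more operations than \cite{KKT}, our theorems do not contain that result.

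We then obtain all three parts of a direct solution of \eqref{P-main}, with polynomial length, for both distances, every dimension and every fixed rational matrix $\bm{A}$ (Theorems~\ref{T-Chebyshev} and~\ref{T-rectilinear}). For Chebyshev distance without the bounds $d_{j}$, and two-variable constraints that hold strictly at the origin, we also express the minimum with the coefficients of the constraints as variables (Theorem~\ref{T-twovariable}).

The approach is to run the algorithm with a tolerance, to measure the defect of the run, and to repeat with a tolerance equal to a high power of this defect. A dimension argument shows that one of the first $N+1$ runs is exact, and the \L ojasiewicz inequality lets us join the runs continuously. Several ideas have precedents. Rounds whose scale is read from the current residual are used in \cite{KKT}, and hierarchies of tolerances in sign conditions in \cite{GV}. The fact that rapidly varying sequences avoid the zeros of integer polynomials is a standard tool \cite{BCSS,Koiran}, and effective \L ojasiewicz inequalities go back to \cite{Solerno}.

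The results concern the number of exact operations. The expressions involve doubly exponentially small numbers, and we claim no bound on bit complexity and no numerical advantage. They also multiply quantities that depend on all the data. In tropical notation, this means that the exponents may depend on the points as well as on the weights, unlike those in \cite{Krivulin18}.

\section{Elements of Real-Number Computation}

This section fixes the model of computation and derives two estimates. Here and below, each statement that is not quoted from the literature is proved in the text that precedes it.

\subsection{Programs and Closed Forms}

A \emph{program} of length $T$ with input $\bm{z}\in\R^{N}$, $N\geq1$, is a sequence of $T$ lines. The first $N$ lines are the coordinates of $\bm{z}$. Every other line is the constant $1$ or is obtained from earlier lines $s,t$ by one of the operations
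\begin{equation*}
s+t,\qquad s-t,\qquad st,\qquad\max\{s,t\},\qquad\sqrt{|t|},\qquad t^{\dagger}.
\end{equation*}
The \emph{inversion} is defined by $t^{\dagger}=1/t$ for $t\neq0$ and $0^{\dagger}=0$. We freely use $\min$, $|t|$ and $t_{+}=\max\{t,0\}$ as abbreviations. A power $t^{K}$ takes $O(\log K)$ lines by repeated squaring.

Each line is a function on $\R^{N}$. A program \emph{evaluates} $f$ on a set $D$ if one of its lines equals $f$ on $D$. It \emph{decides} $D$ if one of its lines equals $0$ on $D$ and $1$ elsewhere. Since the sign of $t$ is $|t|t^{\dagger}$, programs include algebraic circuits with sign tests. Hence a real-number algorithm without irrational constants can be unrolled, in polynomial time, into a program whose length is polynomial in the running time \cite[Chapter~18]{BCSS}.

Inversion is the only discontinuous operation. A program without it is called \emph{division-free}. A division-free program without roots is called \emph{max-polynomial}, and so are its lines. Its operations $\max,+,-,\times$ are addition, multiplication, division and exponentiation in the $(\max,+)$-algebra.

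The \emph{parallel sum} is defined by
\begin{equation*}
s\ps t=\frac{st}{|s|+|t|},\qquad 0\ps0=0.
\end{equation*}
It is Lipschitz continuous on $\R^{2}$. A \emph{closed form} is defined like a program, but with the five operations
\begin{equation*}
s+t,\qquad s-t,\qquad st,\qquad\sqrt{|t|},\qquad s\ps t,
\end{equation*}
all of which are continuous everywhere. Maxima are available in closed forms, because $\max\{s,t\}=(1\ps1)(s+t+\sqrt{(s-t)^{2}})$.

Denominators in a program can be cleared in the usual way. We attach to each line $v$ a pair $(\num v,\den v)$, starting with $(z_{i},1)$ and $(1,1)$. If $s$ and $t$ have the pairs $(a,b)$ and $(a',b')$, we use the rules
\begin{gather*}
s\pm t\mapsto(ab'\pm a'b,\,bb'),\qquad st\mapsto(aa',\,bb'),\qquad\max\{s,t\}\mapsto(\max\{ab',a'b\},\,bb'),\\
\sqrt{|s|}\mapsto(\sqrt{|ab|},\,b),\qquad s^{\dagger}\mapsto(ab,\,a^{2}).
\end{gather*}
Induction on the lines gives the next statement.

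\begin{lemma}\label{L-clear}
For a program of length $T$, all functions $\num v$ and $\den v$ are evaluated by one division-free program of length $O(T)$, which has roots only if the given program does. At any point where no inversion up to and including the line $v$ has a zero argument, $\den v>0$ and $v=\num v/\den v$.
\end{lemma}

\subsection{Two Estimates}

By the \emph{norm} of a polynomial we mean the sum of the absolute values of its coefficients. We use the following case of effective quantifier elimination \cite[Theorem~14.16]{BPR}.

\begin{theorem}\label{T-QE}
Let $W\subset\R^{l}$ be the projection of a subset of $\R^{l+k}$, $k\geq1$, defined by a Boolean combination of sign conditions on polynomials of degree at most $2$ with integer coefficients in $[-2,2]$. Then $W$ is defined by a Boolean combination of sign conditions on nonzero integer polynomials of degree less than $2^{ck}$ and norm at most $2^{2^{ckl}}$, where $c$ is an absolute constant.
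\end{theorem}

The graph of each operation of a program has a description of the required kind. Note also that at every point of $W$ that is not interior, one of the polynomials supplied by the theorem vanishes.

We first show that $N$ real numbers cannot produce more than $N$ widely separated scales. Let $\varphi_{0},\ldots,\varphi_{N}$ be lines of programs, possibly different, of length at most $T$. Let $W\subset\R^{N+1}$ be the image of $\R^{N}$ under $(|\varphi_{0}|,\ldots,|\varphi_{N}|)$. Theorem~\ref{T-QE} applies with $k=O(NT)$ and $l=N+1$. For a suitable absolute integer $c_{1}$, it describes $W$ by polynomials of degree less than $L$ and norm at most $2^{H}$, where
\begin{equation}
L=2^{c_{1}NT},\qquad H=2^{c_{1}N^{2}T}.
\label{E-LH}
\end{equation}
As a semialgebraic image of $\R^{N}$, the set $W$ has no interior points. Therefore each point $(\zeta_{0},\ldots,\zeta_{N})\in W$ is a zero of such a polynomial $q\neq0$.

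Suppose that this point satisfies
\begin{equation}
0<\zeta_{0}<2^{-H},\qquad 0<\zeta_{j+1}\leq\zeta_{j}^{L},\quad j=0,\ldots,N-1.
\label{I-scales}
\end{equation}
Among the monomials of $q$, select the one with the least exponent of $\zeta_{N}$, breaking ties by the least exponent of $\zeta_{N-1}$, and so on. Take any other monomial of $q$, and let $i$ be the largest index at which the exponents differ. Its ratio to the selected monomial is at most $\zeta_{0}$ if $i=0$, and at most $\zeta_{i}\zeta_{i-1}^{-(L-1)}\leq\zeta_{i-1}\leq\zeta_{0}$ otherwise. After division by the selected monomial, $q$ thus becomes a nonzero integer plus a remainder of absolute value at most $2^{H}\zeta_{0}<1$. This is a contradiction.

\begin{lemma}\label{L-scales}
Let $\zeta_{0},\ldots,\zeta_{N}$ be absolute values, at the same point of $\R^{N}$, of lines of programs of length at most $T$. Then inequalities \eqref{I-scales}, with $L$ and $H$ given by \eqref{E-LH}, cannot all hold.
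\end{lemma}

The second estimate is an effective \L ojasiewicz inequality (compare \cite{Solerno}), which we derive in the form needed. Put
\begin{equation*}
R=R(\bm{z})=2+z_{1}^{2}+\cdots+z_{N}^{2}.
\end{equation*}
Let a program of length $T$ decide a closed set $D$ and evaluate continuous functions $\varphi$ and $\psi$ on it, where $\psi=0$ implies $\varphi=0$. Consider the set $W$ of pairs $(s,t)$ for which some $\bm{z}\in D$ satisfies
\begin{equation*}
sR(\bm{z})\leq1,\qquad|\varphi(\bm{z})|\geq s,\qquad|\psi(\bm{z})|\leq t.
\end{equation*}
By Theorem~\ref{T-QE}, it is described by polynomials of degree at most $B$ and norm at most $2^{B}$, where $B=2^{O(T)}$.

Fix $0<s\leq2^{-B-1}$. The first two inequalities define a compact subset of $D$ on which $\psi$ has no zeros. Suppose that this subset is nonempty, and let $\mu>0$ be the minimum of $|\psi|$ on it. Then $(s,\mu)$ is a point of $W$ that is not interior, and so it is a zero of a describing polynomial $\sum_{i}q_{i}(s)t^{i}$. Let $q_{r}$ be the first coefficient that is not the zero polynomial. Separating its lowest term, we find $|q_{r}(s)|\geq s^{B}(1-2^{B}s)\geq s^{B}/2$. If $\mu\leq1$, the equation also gives $|q_{r}(s)|\leq2^{B}\mu$. Hence $\mu\geq s^{B+1}$, and this bound is trivial if $\mu>1$.

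For $\bm{z}\in D$ with $\varphi(\bm{z})\neq0$, take $s=\min\{1,|\varphi(\bm{z})|\}R(\bm{z})^{-B-1}$. The point $\bm{z}$ lies in the compact set above, so that $|\psi(\bm{z})|\geq s^{B+1}$. Consequently, for every $K\geq(B+1)^{2}$,
\begin{equation*}
\min\{1,|\varphi|\}^{K}\leq R^{K}|\psi|\quad\text{on }D.
\end{equation*}
We may choose $B=2^{O(T)}$ so that this also holds for the pair of functions $1$ and $1/(1+|\varphi|)$, which gives $1+|\varphi|\leq R^{K}$. Then $|\varphi|\leq R^{K}\min\{1,|\varphi|\}$, and we arrive at the following result.

\begin{lemma}\label{L-Loj}
Let a program of length $T$ decide a closed set $D$ and evaluate continuous functions $\varphi,\psi\colon D\to\R$ such that $\psi=0$ implies $\varphi=0$. Then $|\varphi|^{K}\leq R^{2K^{2}}|\psi|$ on $D$ for every $K\geq2^{c_{2}T}$, where $c_{2}$ is an absolute constant.
\end{lemma}

\section{Elimination of Branching}

Throughout this section, $D\subset\R^{N}$ is closed and $f\colon D\to\R$ is continuous. We are given a program $\Pi$ of length $T$ that evaluates $f$ on $D$ and decides $D$ by a line $\chi$.

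\subsection{Runs with a Tolerance}

For a tolerance $\delta>0$, define
\begin{equation*}
r_{\delta}(t)=\min\{1,(2|t|/\delta-1)_{+}\}\,\frac{t}{\max\{t^{2},\delta^{2}\}}.
\end{equation*}
This function is jointly continuous in $t$ and $\delta>0$. It equals $0$ for $|t|\leq\delta/2$ and $1/t$ for $|t|\geq\delta$.

The \emph{$\delta$-run} is obtained from $\Pi$ by replacing every inversion by $r_{\delta}$. It has length $O(T)$ and divides only by positive quantities. Let $\widetilde{f}(\bm{z},\delta)$ and $\widetilde{\chi}(\bm{z},\delta)$ be the values in this run of the lines for $f$ and $\chi$. Let $t_{1},t_{2},\ldots$ be the successive arguments of $r_{\delta}$ in the run. We define its \emph{defect} as
\begin{equation*}
\eta(\bm{z},\delta)=\max_{i}\min\{|t_{i}|,(\delta-|t_{i}|)_{+}\},
\end{equation*}
with $\eta=0$ if $\Pi$ has no inversions. The three functions are continuous for $\delta>0$, and $0\leq\eta\leq\delta/2$.

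If $\eta=0$, then each $t_{i}$ is zero or satisfies $|t_{i}|\geq\delta$, so that $r_{\delta}(t_{i})=t_{i}^{\dagger}$. In this case the run is exact: all its lines agree with those of $\Pi$.

If $\eta>0$, the run reveals a small quantity that can be computed from $\bm{z}$ without $\delta$. Call an argument $t_{i}$ \emph{intermediate} if $\delta/2<|t_{i}|<\delta$. Let $\Pi'$ be obtained from $\Pi$ by putting $z_{1}-z_{1}$ in place of every inversion for which $|t_{i}|\leq\delta/2$. At the point $\bm{z}$, the run agrees with $\Pi'$ on all lines before the first inversion with an intermediate argument. If there is such an inversion, let $\zeta$ be the absolute value of its argument. Then $\eta\leq\delta/2<\zeta<\delta$. If there is none, the run agrees with $\Pi'$ on all lines, and $\eta=|t_{i}|$ for some $i$. We then take $\zeta=\eta$. In both cases,
\begin{equation}
\eta(\bm{z},\delta)\leq\zeta<\delta,
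\label{I-zeta}
\end{equation}
where $\zeta$ is the absolute value at $\bm{z}$ of a line of a program of length $T$.

Next we bound the error of a run by its defect. The set
\begin{equation*}
\{(\bm{z},\delta,\sigma)\mid\bm{z}\in D,\ \delta\geq0,\ \delta\sigma=1\}
\end{equation*}
is closed and is decided by a program of length $O(T)$. On this set, $\widetilde{f}-f$ and $\widetilde{\chi}$ are continuous and vanish wherever $\eta$ does. We apply Lemma~\ref{L-Loj} to both functions, with a common power of two $K=2^{O(T)}$, $K\geq2$. If $0<\delta\leq1/R(\bm{z})$, then $\delta\leq1/2$ and $R(\bm{z})+\delta^{2}+\delta^{-2}\leq\delta^{-3}$. Therefore
\begin{equation}
\max\{|\widetilde{f}-f|,|\widetilde{\chi}|\}^{K}\leq\delta^{-6K^{2}}\eta
\qquad\text{for }\bm{z}\in D,\quad0<\delta\leq1/R(\bm{z}).
\label{I-error}
\end{equation}

\subsection{Choice of the Tolerances}

We now let each run determine the tolerance for the next one. With $L$ and $H$ from \eqref{E-LH}, put $U_{0}=\R^{N}$ and $\delta_{0}=R^{-H}$. Given an open set $U_{j}$ and a positive continuous function $\delta_{j}$ on it, define on $U_{j}$ the continuous functions
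\begin{gather*}
f_{j}=\widetilde{f}(\bm{z},\delta_{j}),\qquad\chi_{j}=\widetilde{\chi}(\bm{z},\delta_{j}),\qquad\eta_{j}=\eta(\bm{z},\delta_{j}),\\
G_{j}=\delta_{j}^{-6K^{2}}\eta_{j},\qquad\delta_{j+1}=\eta_{j}^{L},
\end{gather*}
and let $U_{j+1}=\{\bm{z}\in U_{j}\mid\eta_{j}>0\}$. Since $\delta_{j+1}\leq\delta_{j}\leq1/R$, inequality \eqref{I-error} applies to every run.

Suppose that some $\bm{z}$ lies in $U_{N+1}$, so that $\eta_{0},\ldots,\eta_{N}$ are all positive at $\bm{z}$. Take the corresponding numbers $\zeta_{0},\ldots,\zeta_{N}$ from \eqref{I-zeta}. They satisfy
\begin{equation*}
0<\zeta_{0}<\delta_{0}\leq2^{-H},\qquad0<\zeta_{j+1}<\delta_{j+1}=\eta_{j}^{L}\leq\zeta_{j}^{L},
\end{equation*}
which contradicts Lemma~\ref{L-scales}. We record what has been obtained.

\begin{lemma}\label{L-runs}
The open sets $U_{j}$ satisfy $\R^{N}=U_{0}\supset U_{1}\supset\cdots\supset U_{N+1}=\emptyset$, and the following statements hold for $j=0,\ldots,N$:
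\begin{enumerate}
\item On $U_{j+1}$, we have $G_{j}>0$. On $U_{j}\setminus U_{j+1}$, we have $G_{j}=0$, and the $\delta_{j}$-run is exact.
\item On $D\cap U_{j}$, we have $|f_{j}-f|^{K}\leq G_{j}$ and $|\chi_{j}|^{K}\leq G_{j}$.
\end{enumerate}
\end{lemma}

\subsection{Representation by Continuous Quotients}

The index of the exact run depends on $\bm{z}$, and later runs are undefined. To join the runs, we average their results with weights inversely proportional to the error bounds. On $U_{j}$, put
\begin{equation}
F_{j}=\frac{\sum_{i=0}^{j}\pi_{ij}f_{i}}{\sum_{i=0}^{j}\pi_{ij}},\qquad\pi_{ij}=\prod_{\substack{0\leq l\leq j\\l\neq i}}G_{l}.
\label{E-Fj}
\end{equation}
The denominator is at least $\pi_{jj}$, which is positive on $U_{j}$. By convexity of $t\mapsto|t|^{K}$ and Lemma~\ref{L-runs}, on $D\cap U_{j}$ we have
\begin{equation}
|F_{j}-f|^{K}\leq\frac{(j+1)G_{0}\cdots G_{j}}{\sum_{l=0}^{j}\pi_{lj}}\leq(j+1)G_{i},\qquad i=0,\ldots,j.
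\label{I-Fj}
\end{equation}

Extend $F_{j}$ to $D\setminus U_{j}$ by setting $F_{j}=f$ there. We verify that $F_{j}$ is continuous on $D$. This is clear at points of the open set $U_{j}$. Let $\bm{z}_{0}\in D\setminus U_{j}$, and let $i<j$ be the index with $\bm{z}_{0}\in U_{i}\setminus U_{i+1}$. The bound $|F_{j}-f|^{K}\leq(j+1)G_{i}$ holds throughout $D\cap U_{i}$, by \eqref{I-Fj} inside $U_{j}$ and trivially outside. The function $G_{i}$ is continuous on $U_{i}$ and vanishes at $\bm{z}_{0}$. Since $f$ is continuous, so is $F_{j}$ at $\bm{z}_{0}$.

Inequality \eqref{I-Fj} with $i=j$ shows that $F_{j}=f$ on all of $D\setminus U_{j+1}$. In particular, $F_{N}=f$ on $D$. With $g_{0}=F_{0}$ and $g_{j}=F_{j}-F_{j-1}$, we obtain
\begin{equation*}
f=g_{0}+\cdots+g_{N}\quad\text{on }D,
\end{equation*}
where each $g_{j}$ is continuous on $D$ and vanishes on $D\setminus U_{j}$.

To describe $D$, define $e_{j}=(|\chi_{j}|^{K}-G_{j})_{+}$ on $U_{j}$. By Lemma~\ref{L-runs}, $e_{j}=0$ on $D\cap U_{j}$. If $\bm{z}\notin D$, take $j$ with $\bm{z}\in U_{j}\setminus U_{j+1}$. Then $\chi_{j}=1$ and $G_{j}=0$ at $\bm{z}$, and so $e_{j}(\bm{z})=1$.

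We assemble these calculations into one program. It first computes $\delta_{0}$ in $O(N^{2}T)$ lines. It then has stages $j=0,\ldots,N$. Stage $j$ performs the $\delta_{j}$-run and evaluates the formulas for $G_{j}$, $e_{j}$, $F_{j}$, $g_{j}$ and $\delta_{j+1}$, with $F_{j}$ given by \eqref{E-Fj}. A stage takes $O(T+\log K+\log L+N^{2})=O(NT)$ lines, and the total length is $O(N^{2}T)$.

At a point of $U_{j}$, all inversions up to the end of stage $j$ have positive arguments. By Lemma~\ref{L-clear}, each line up to there equals the quotient of its numerator by its positive denominator. It follows by induction that the division-free functions
\begin{equation*}
\gamma_{0}=1,\qquad\gamma_{j+1}=\gamma_{j}\,|\num\delta_{j+1}|
\end{equation*}
satisfy $\gamma_{j}>0$ on $U_{j}$ and $\gamma_{j}=0$ outside $U_{j}$. Finally, define on $\R^{N}$
\begin{equation*}
\Phi=\sum_{j=0}^{N}\gamma_{j}\,|\num e_{j}|,\qquad P_{j}=\gamma_{j}\num g_{j},\qquad Q_{j}=\gamma_{j}\den g_{j}.
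\end{equation*}
By the properties of $e_{j}$, the function $\Phi$ vanishes exactly on $D$. On $U_{j}$ we have $Q_{j}>0$ and $P_{j}/Q_{j}=g_{j}$, while $P_{j}=Q_{j}=0$ outside $U_{j}$.

The construction only copies $\Pi$ and inserts fixed formulas and chains of squarings. Quantifier elimination is used to choose the lengths of the chains and is never carried out. This proves the first main result.

\begin{theorem}\label{T-quotients}
Let a program of length $T$ decide a closed set $D\subset\R^{N}$ and evaluate a continuous function $f$ on $D$. Then one can construct, in polynomial time, a division-free program of length $O(N^{2}T)$ with lines $\Phi,P_{0},Q_{0},\ldots,P_{N},Q_{N}$ such that the following statements hold:
\begin{enumerate}
\item $\Phi\geq0$, and $D=\{\bm{z}\mid\Phi(\bm{z})=0\}$.
\item $Q_{j}\geq0$, and $P_{j}=0$ wherever $Q_{j}=0$. With $0/0=0$, each quotient $P_{j}/Q_{j}$ is continuous on $D$, and
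\begin{equation}
f=\frac{P_{0}}{Q_{0}}+\cdots+\frac{P_{N}}{Q_{N}}\quad\text{on }D.
\label{E-sum}
\end{equation}
\end{enumerate}
If the given program has no roots, then the new program is max-polynomial.
\end{theorem}

The first statement is a version of the finiteness theorem in which the length of the description is polynomial in the length of a deciding program.

\subsection{Representation in Closed Form}

We now replace the divisions in \eqref{E-sum} by operations that are continuous everywhere. Let $g=P/Q$ be one of the quotients. Lemma~\ref{L-Loj}, applied to $g$ and $Q$, gives a number $M=2^{k}$ with $1\leq k=O(N^{2}T)$ such that $|g|^{M}\leq SQ$ on $D$, where $S=R^{2M^{2}}$. Hence the function
\begin{equation*}
E=(SQ)^{1/M}
\end{equation*}
satisfies $|g|\leq E$ on $D$. Define
\begin{equation*}
s_{0}=(SE^{M-1}P_{+})^{1/(2M)},\qquad s_{i+1}=s_{i}-\bigl(s_{i}\ps(E-s_{i})\bigr),\quad i=0,\ldots,k.
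\end{equation*}
Given $R$, $P$ and $Q$, these formulas take $O(k)$ operations of a closed form.

Consider a point of $D$. If $Q=0$, then $E=0$ and all $s_{i}$ vanish. If $Q>0$, then $SP_{+}=E^{M}g_{+}$, so that
\begin{equation*}
s_{0}=E\,(g_{+}/E)^{1/(2M)}\in[0,E].
\end{equation*}
For $0\leq s\leq E$ we have $s\ps(E-s)=s-s^{2}/E$. Each step of the recursion therefore squares the ratio $s_{i}/E$. In both cases, $s_{k+1}=g_{+}$. The same formulas with $-P$ in place of $P$ give $(-g)_{+}$, and the difference is $g$. Doing this for all $N+1$ quotients yields the second main result.

\begin{theorem}\label{T-closed}
Under the assumptions of Theorem~\ref{T-quotients}, one can construct, in polynomial time, a closed form of length $O(N^{3}T)$ that equals $f$ on $D$.
\end{theorem}

In particular, $f$ has a continuous extension to $\R^{N}$ that is only polynomially harder to compute. Conversely, a closed form defines a continuous function and can be written as a program that is longer by at most a constant factor. We thus have a complete characterization.

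\begin{corollary}\label{C-characterization}
A family of functions $f_{N}\colon\R^{N}\to\R$ has closed forms of length polynomial in $N$ if and only if the functions are continuous and are evaluated by programs of length polynomial in $N$.
\end{corollary}

To finish the section, we check that both special operations are needed. The function $z_{1}z_{2}^{2}(z_{1}^{4}+z_{2}^{2})^{\dagger}$ is continuous, since its absolute value is at most $|z_{1}|$. It equals $0$ at $(s,0)$ and $s/2$ at $(s,s^{2})$, and so it is not locally Lipschitz. On the other hand, the operations $+,-,\times,\max$ and the parallel sum are all locally Lipschitz.

Now take a program with two inputs in which no inversion has a zero argument at the origin. Its lines are continuous near the origin. We claim that their germs are integral over the ring of real analytic germs, that is, they satisfy monic equations with analytic coefficients. Integral elements form a ring, and integrality is transitive. This covers the ring operations, and also $v=\max\{s,t\}$ and $v=\sqrt{|t|}$, for which $(v-s)(v-t)=0$ and $v^{4}=t^{2}$.

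For an inversion, let $t$ be continuous and integral, with $t(\bm{0})\neq0$. By Hensel's lemma, a monic polynomial that annihilates $t$ splits into two monic factors. At the origin, the first is a power of $X-t(\bm{0})$, and the second is nonzero at $X=t(\bm{0})$. By continuity, the first factor annihilates $t$. Its constant term is invertible, and hence $1/t$ is a polynomial in $t$ with analytic coefficients. The claim follows.

If $z_{1}\ps z_{2}$ were a line of this program, then $z_{1}z_{2}/(z_{1}+z_{2})$ would satisfy a monic equation, of some degree $r$, for small positive $z_{1},z_{2}$. Multiplication by $(z_{1}+z_{2})^{r}$ gives an analytic identity, which then holds in a full neighborhood of the origin. On the line $z_{2}=-z_{1}$ it reads $(z_{1}z_{2})^{r}=0$, which is false.

\begin{proposition}\label{P-necessary}
Theorem~\ref{T-closed} fails without square roots, even if maxima are allowed and the given program has no roots. It also fails without parallel sums, even if division by nowhere vanishing lines is allowed. In particular, the denominators in \eqref{E-sum} cannot in general be kept positive on $D$.
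\end{proposition}

\section{Location with Chebyshev Distance}

To apply these theorems to a location problem, we need a closed set of data, continuity of the solution on this set, and a real-number algorithm with polynomially many steps. The reciprocal weights $u_{j}=1/w_{j}$, which also occur in \eqref{E-Krivulin}, are counted among the inputs. Positivity of the weights then becomes the closed condition
\begin{equation}
w_{j}\geq0,\qquad u_{j}w_{j}=1,\qquad j=1,\ldots,m.
\label{E-weights}
\end{equation}

\subsection{Solution for a Fixed Constraint Matrix}\label{S-fixed}

Let $\bm{A}$ be a fixed rational matrix, which we may take to be integer after scaling the rows. All other data in \eqref{P-main} are real variables. Here ``polynomial'' refers to $m$, $n$ and the bit length of $\bm{A}$.

A feasible site has objective value at most $\theta$ if and only if
\begin{equation*}
\pm(x_{i}-p_{ij})\leq u_{j}(\theta-h_{j}),\qquad\pm(x_{i}-p_{ij})\leq d_{j},\qquad\bm{A}\bm{x}\leq\bm{b}
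\end{equation*}
for all $i$, $j$ and both signs. With $\bm{y}=\bm{x}$, this system has the form
\begin{equation}
\bm{C}\bm{y}\leq\bm{\alpha}+\theta\bm{\beta}.
\label{I-system}
\end{equation}
The matrix $\bm{C}$ is fixed and integer, and the entries of $\bm{\alpha}$ are short polynomials in the data. Each entry of $\bm{\beta}$ is either $0$ or one of the $u_{j}$, according to a fixed pattern. The system has no solution for $\theta<h_{1}$, and its solution set is bounded for every $\theta$. We use only these properties.

Let $\Lambda$ be the vertex set of the polytope given by $\bm{\lambda}\geq\bm{0}$, $\bm{C}^{T}\bm{\lambda}=\bm{0}$ and $\sum_{i}\lambda_{i}=1$. Split it into the set $\Lambda_{0}$, where $\bm{\lambda}^{T}\bm{\beta}=0$, and the set $\Lambda_{1}$, where $\bm{\lambda}^{T}\bm{\beta}>0$. These finite sets do not depend on the data. By the Farkas lemma, \eqref{I-system} is solvable if and only if $\bm{\lambda}^{T}(\bm{\alpha}+\theta\bm{\beta})\geq0$ for all $\bm{\lambda}\in\Lambda$. Hence the set $D$ of data with consistent constraints is given by \eqref{E-weights} and by $\bm{\lambda}^{T}\bm{\alpha}\geq0$ for $\bm{\lambda}\in\Lambda_{0}$. This set is closed, and the minimum
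\begin{equation*}
\theta^{\ast}=\max_{\bm{\lambda}\in\Lambda_{1}}\frac{-\bm{\lambda}^{T}\bm{\alpha}}{\bm{\lambda}^{T}\bm{\beta}}
\end{equation*}
is continuous on it. These formulas may have exponentially many terms, so we still need an algorithm.

A linear program with an integer matrix, a real right-hand side and a real objective can be solved with a number of arithmetic operations and comparisons that is polynomial in the bit length of the matrix \cite{Tardos,FT} (see also \cite{VY}). Indeed, the procedure of Frank and Tardos \cite{FT} replaces a vector by a short integer vector that gives the same sign to every integer linear form of a prescribed bit length, and this preserves feasible and optimal bases. The procedure applies to real vectors. Apart from arithmetic and comparisons, it only needs polynomially many binary digits of numbers in $[-1,1]$, and these are found by bisection. In particular, $D$ is decided in polynomially many steps.

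To find $\theta^{\ast}$, we use Newton's method and follow Radzik's analysis \cite{Radzik}. Start with $\theta_{0}=h_{1}\leq\theta^{\ast}$. At step $k$, find by linear programming a vertex $\bm{\lambda}_{k}\in\Lambda$ that maximizes $-\bm{\lambda}^{T}(\bm{\alpha}+\theta_{k}\bm{\beta})$, and denote the maximum by $\rho_{k}$. If $\rho_{k}\leq0$, then $\theta_{k}=\theta^{\ast}$ and we stop. Otherwise, $\sigma_{k}=\bm{\lambda}_{k}^{T}\bm{\beta}$ is positive, and we put
\begin{equation*}
\theta_{k+1}=\theta_{k}+\rho_{k}/\sigma_{k}=-\bm{\lambda}_{k}^{T}\bm{\alpha}/\sigma_{k}\leq\theta^{\ast}.
\end{equation*}

Consider steps at which the method does not stop. The choice of $\bm{\lambda}_{k}$ gives $\rho_{k}\geq\rho_{k+1}+(\theta_{k+1}-\theta_{k})\sigma_{k+1}$, or equivalently $\rho_{k+1}/\rho_{k}+\sigma_{k+1}/\sigma_{k}\leq1$. Thus both sequences decrease, and $\rho_{k+1}\sigma_{k+1}\leq\rho_{k}\sigma_{k}/4$. The positive numbers
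\begin{equation*}
\tau_{k}=\rho_{k+1}\sigma_{k}=(\bm{\lambda}_{k}^{T}\bm{\alpha})(\bm{\lambda}_{k+1}^{T}\bm{\beta})-(\bm{\lambda}_{k+1}^{T}\bm{\alpha})(\bm{\lambda}_{k}^{T}\bm{\beta})
\end{equation*}
lie between $\rho_{k+1}\sigma_{k+1}$ and $\rho_{k}\sigma_{k}$, and so $\tau_{k+2}\leq\tau_{k}/4$.

Let $r$ be the number of rows of $\bm{C}$. Each $\tau_{k}$ is a linear form in the $r^{2}$ products $\alpha_{i}\beta_{l}$, with rational coefficients of polynomial bit length. By Cramer's rule, any $r^{2}+1$ of these numbers satisfy a nontrivial integer linear relation whose coefficients have absolute values summing to at most $2^{\kappa}$, for a polynomially bounded integer $\kappa\geq1$. No such relation holds for $\tau_{0},\tau_{2\kappa},\ldots,\tau_{2\kappa r^{2}}$, because its first nonzero term would outweigh all the others. Hence the method stops after $O(\kappa r^{2})$ steps.

It remains to describe all optimal sites. They form a nonempty polytope, given by \eqref{I-system} with $\theta=\theta^{\ast}$. For a vector of parameters $\bm{v}\in\R^{n}$, define successively
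\begin{equation*}
X_{i}=\max\{\underline{x}_{i},\min\{v_{i},\overline{x}_{i}\}\},\qquad i=1,\ldots,n,
\end{equation*}
where $[\underline{x}_{i},\overline{x}_{i}]$ is the range of $x_{i}$ over the optimal sites with $x_{l}=X_{l}$ for all $l<i$. The site $\bm{X}(\bm{v})=(X_{i})$ is optimal for every $\bm{v}$, and it equals $\bm{v}$ if $\bm{v}$ is optimal.

The endpoints $\underline{x}_{i}$ and $\overline{x}_{i}$ are values of feasible bounded linear programs with fixed integer matrices and fixed objectives. They are therefore computed in polynomially many steps. By duality, each of them is a maximum or minimum of finitely many fixed linear functions of the right-hand side. Induction on $i$ shows that $\bm{X}$ is continuous on the closed set $D\times\R^{n}$.

None of these algorithms takes roots. Applying Theorems~\ref{T-quotients} and~\ref{T-closed} to $\theta^{\ast}$ and to each $X_{i}$, we obtain a complete direct solution.

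\begin{theorem}\label{T-Chebyshev}
Given $m$, $n$ and a rational matrix $\bm{A}$, one can construct expressions $\Phi$, $\Theta$ and $\bm{X}$ in the variables $\bm{p}_{j},w_{j},1/w_{j},h_{j},d_{j},\bm{b}$ such that, for all real data with positive weights, the following statements hold for problem \eqref{P-main} with Chebyshev distance:
\begin{enumerate}
\item The constraints are consistent if and only if $\Phi=0$.
\item If $\Phi=0$, then the minimum equals $\Theta$.
\item If $\Phi=0$, then the optimal sites are exactly the vectors $\bm{X}(\bm{v})$, where the vector of parameters $\bm{v}$ ranges over $\R^{n}$.
\end{enumerate}
The expression $\Phi$ is max-polynomial. The expression $\Theta$ and the coordinates of $\bm{X}$ can be taken to be closed forms, or sums of quotients of max-polynomial functions, each quotient being continuous on the consistent data when $0/0=0$. The lengths and the construction time are polynomial in $m$, $n$ and the bit length of $\bm{A}$.
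\end{theorem}

\subsection{Solution for Variable Coefficients}

In \cite{Krivulin18}, the coefficients $c_{i}$ are real variables, but a coordinate has the same coefficient in every constraint. We now let each constraint have coefficients of its own. For fixed indices $i(l)$ and $k(l)$, consider the problem
\begin{equation}
\begin{aligned}
&\text{min}&&\max_{1\leq j\leq m}(w_{j}\mathrm{d}_{\infty}(\bm{x},\bm{p}_{j})+h_{j});\\
&\text{s.~t.}&&a_{l}x_{i(l)}+a'_{l}x_{k(l)}\leq1,\quad l=1,\ldots,r.
\end{aligned}
\label{P-two}
\end{equation}
Any system of two-variable inequalities that hold strictly at the origin can be scaled to this form. The set of admissible data is given by \eqref{E-weights} alone.

To verify continuity of the minimum, take a sequence of data that converges in this set. If $\bm{x}$ is optimal for the limit and $0<\varepsilon<1$, then $(1-\varepsilon)\bm{x}$ satisfies the limit constraints strictly, and so it is eventually feasible. Hence the upper limit of the minima is at most the minimum for the limit data. Conversely, the optimal sites stay bounded, because the origin is feasible and $w_{1}$ stays away from zero. Their limit points are feasible for the limit data, which gives the opposite bound for the lower limit.

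The problem amounts to minimizing $\theta$ under the given constraints and the inequalities $\pm w_{j}(x_{i}-p_{ij})+h_{j}\leq\theta$. Every inequality has at most two variables. The least value of a variable in such a system is found by Megiddo's algorithm \cite{Megiddo} with a number of arithmetic operations and comparisons that is polynomial in the numbers of variables and inequalities. Theorems~\ref{T-quotients} and~\ref{T-closed} now give the next result.

\begin{theorem}\label{T-twovariable}
For positive weights, the minimum in problem \eqref{P-two} has a closed form in the variables $\bm{p}_{j},w_{j},1/w_{j},h_{j},a_{l},a'_{l}$. It also has a representation \eqref{E-sum} by continuous quotients of max-polynomial functions of these variables. Both have length polynomial in $m$, $n$ and $r$.
\end{theorem}

\section{Location with Rectilinear Distance}

In the plane, the rectilinear distance becomes the Chebyshev distance after a linear change of coordinates, and this is how it is treated in \cite{Krivulin15,Krivulin18}. There is no such change for $n\geq3$, but our approach does not need one.

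Introduce auxiliary variables $s_{ij}$. A site $\bm{x}$ is feasible in \eqref{P-main}, with objective value at most $\theta$, if and only if these variables can be chosen so that, for all $i$, $j$ and both signs,
\begin{equation*}
\pm(x_{i}-p_{ij})\leq s_{ij},\qquad\sum_{l=1}^{n}s_{lj}\leq u_{j}(\theta-h_{j}),\qquad\sum_{l=1}^{n}s_{lj}\leq d_{j},\qquad\bm{A}\bm{x}\leq\bm{b}.
\end{equation*}
With $\bm{y}$ composed of $\bm{x}$ and the $s_{ij}$, this is a system \eqref{I-system} of polynomial size. It has all the properties listed after \eqref{I-system}, since $0\leq s_{ij}\leq d_{j}$ in every solution. The optimal sites are the projections onto $\bm{x}$ of its solutions for $\theta=\theta^{\ast}$. The derivation of Section~\ref{S-fixed} thus applies without change.

\begin{theorem}\label{T-rectilinear}
For every dimension $n$ and every fixed rational matrix $\bm{A}$, all conclusions of Theorem~\ref{T-Chebyshev} hold for problem \eqref{P-main} with rectilinear distance. In particular, the consistency condition, the minimum and a parametrization of all optimal sites have closed forms of length polynomial in $m$, $n$ and the bit length of $\bm{A}$, valid for all real data with positive weights.
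\end{theorem}

This covers each feasible set of \cite{Krivulin18} whose coefficients $c_{i}$, or slope $c$, are fixed rational numbers. The bounds and the numbers $b_{ik}$ remain variables.

\section{Conclusions}

We have studied when a problem that is solved by an algorithm also has a compact direct solution. For a continuous function on a closed set, with both given by a program without irrational constants, branching can always be removed at polynomial cost. The result can be written with five everywhere continuous operations, or as a sum of continuous quotients of division-free functions. The proof rests on the fact that a point of $\R^{N}$ supports at most $N$ widely separated scales, so that a tolerance which follows the defect produces an exact run within $N+1$ attempts.

For weighted minimax location, this gives complete direct solutions of polynomial length, with rectilinear or Chebyshev distance, in arbitrary dimension and for any fixed rational constraint matrix. These answer the questions posed in \cite{Krivulin18} for closed forms as defined here. They are not tropical expressions in the narrower sense, where the exponents depend only on the weights and the coefficients of the constraints.

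Several questions remain for further research. Can square roots be dropped from Theorem~\ref{T-closed}, with maxima allowed, when the function is locally Lipschitz and piecewise rational? Can the construction keep intermediate numbers of polynomial bit length when the given algorithm does? It would also be of interest to find the least possible overhead in terms of $N$.

\end{document}
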